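# Multi-layered Network Exploration beyond 1−1/e: From Hidden Concavity to Near-Exact Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-layered network exploration (MuLaNE), a budget of $B$ random-walk steps is divided among $m$ overlapping layers to maximize the expected weight of the distinct nodes visited. Known polynomial-time algorithms, offline and online, guarantee at most a $1-1/e$ fraction of the optimum. We show that this barrier fails when the layers are undirected and the walks start from stationarity, with no assumption on mixing, connectivity or overlap. Let $p<1/2$ be the largest stationary probability of a node. Offline, we achieve any ratio below an explicit $\xi(p)=1-\frac32p+o(p)$, which always exceeds $1-1/e$. Unless P = NP, the constant $\frac32$ is optimal, and if nodes may hold shared resources, $\xi(p)$ is the exact threshold for every $p$. Online, an efficient algorithm competes with a $1-8p$ fraction of the optimum with regret $\tilde O(\sqrt{B(B+m)T})$, even if the network changes in every round. This bound does not depend on the network size and is minimax optimal up to a logarithm. With directed layers or arbitrary starts, beating $1-1/e$ remains NP-hard however small $p$ is.

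## 1 Introduction

Random walks are a standard way to search a network that can only be seen locally. A peer-to-peer client forwards a query from peer to peer, and a crawler moves from one user's page to a friend's. When several networks share content, the searcher must decide how many steps to spend in each. Liu et al. (2021) formalized this decision as the MuLaNE problem.

Their results divide according to overlap. Disjoint layers can be optimized exactly and learned with exact regret. Overlapping layers are treated as a form of maximum coverage, so the best offline ratio is $1-1/e$ and the learner is compared with at most this fraction of the optimum. A learner meeting that benchmark may lose over a third of the reward in every round. Yet in their experiments on a symmetrized social network, efficient algorithms came very close to the optimum. This raises the question of whether overlap is really what makes exploration hard.

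We show that, for stationary walks, the barrier comes from directed edges. Consider the probability that a walker finds a given node at its next step, having missed it so far. On a directed cycle this *hazard rate* grows to one. On an undirected graph it can barely grow at all. Decreasing hazard rates make the reward jointly concave in the budgets of all layers, which is much stronger than having diminishing returns. Discrete time leaves a small defect in this concavity, and we determine its cost.

For offline optimization, we prove that the clique is the extremal undirected layer. This yields a concave program with ratio $\xi(p)$, and a reduction from Label Cover matches that ratio. For example, if no node carries more than 1% of the degree of its layer, the guarantee rises from $0.632$ to $0.984$.

For online learning, concavity removes the need to estimate visiting probabilities. Our learner stores one number per layer, and favors the layers whose last step found something that no other step found.

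In summary, we contribute:

1. the approximation threshold of undirected MuLaNE with stationary starts (Theorems 1–3);
2. an extension to rapidly mixing directed layers, and hardness results showing that neither assumption can simply be dropped (Theorems 4 and 5);
3. an efficient near-exact learner with a nearly matching regret lower bound (Theorems 6 and 7).

All proofs are in the supplementary material.

### 1.1 Related Work

Liu et al. (2021) obtain the ratio $1-1/e$, building on Alon et al. (2012) and Soma et al. (2014). On a fixed network with node set $\mathcal V$, their approximation regret has leading term $O(m|\mathcal V|\sqrt{BT\log T})$. Liu et al. (2022) sharpen the regret, but keep the approximation oracle and a dependence on $|\mathcal V|$. We know of no earlier ratio above $1-1/e$ for overlapping MuLaNE when $m$ is part of the input.

In continuous time, stationary hitting times of reversible chains are mixtures of exponentials (Keilson, 1979). Dey et al. (2023) use the discrete spectral representation to compare one long walk with several short walks on one graph. The concavity of coverage with exponential miss probabilities underlies classical search theory (Stone, 1975) and convex rounding (Dughmi et al., 2011). These ideas are our starting point. They do not apply directly, because discrete hazard rates need not be monotone.

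The closest approximation result is by Barman et al. (2021). They prove the threshold $(1-e^{-p})/p$ when each selected set covers each of its elements independently with probability $p$. This is the one-step term in our formula for $\xi(p)$. Our reduction follows the scheme of Feige (1998), Dudycz et al. (2020) and Barman et al. (2021), with an error analysis that is uniform as $p\to0$.

Our learner is a form of online mirror ascent. Its feedback resembles the Good–Turing estimator, which Bubeck et al. (2013) use for discovery with independent samples. Its importance weights are in the spirit of implicit exploration (Neu, 2015).

Section 2 gives the model and Section 3 its concave structure. Sections 4 and 5 treat the offline and online problems, and Section 6 concludes.

## 2 Problem Settings

**Basic Notations.** Layer $i\in[m]$ is a weighted digraph on $\mathcal V_i$. Its transition matrix $P_i$ follows outgoing edges in proportion to their weights, and $\pi_i$ is a stationary distribution. The layer is *undirected* if its edge weights are symmetric. In that case $\pi_i$ is proportional to weighted degree. Layers need not be connected or aperiodic.

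There is a finite set of resources $u$ with weights $\sigma_u\ge0$. In layer $i$, resource $u$ is held by the nodes in $Z_{i,u}\subseteq\mathcal V_i$. Weights are scaled so that each node holds total weight at most one. We call this the *resource model*. The model of Liu et al. (2021) is the *node model*, where $Z_{i,u}=\{u\}\cap\mathcal V_i$. All our algorithms work in both.

The *peak mass* is
$$p=\max_{i,u}\pi_i(Z_{i,u}).$$
In the node model on loopless undirected layers, $p<1/2$ unless some layer is a star. Our positive results also hold with $p$ replaced by any upper bound.

**Exploration Rule.** Given budget $k_i$, walker $i$ visits $X_{i,1},\dots,X_{i,k_i}$. Walkers are independent. Unless stated otherwise, $X_{i,1}\sim\pi_i$.

**Reward Function.** The reward is the total weight of the distinct resources found. Let $S_{i,u}(b)$ be the probability that walker $i$ misses $Z_{i,u}$ in its first $b$ steps, with $S_{i,u}(0)=1$. The expected reward is
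$$r(k)=\sum_u\sigma_u\bigl(1-\Pi_u(k)\bigr),\qquad \Pi_u(k)=\prod_iS_{i,u}(k_i).\tag{1}$$

**Problem Formulation.** We may assume that the integer caps satisfy $1\le c_i\le B\le\sum_jc_j$. Put
$$\mathcal X=\Bigl\{x\in\mathbb R^m:0\le x_i\le c_i,\ \sum_ix_i=B\Bigr\}.$$

**Definition 1.** MuLaNE is the problem of maximizing $r(k)$ over integer vectors with $0\le k_i\le c_i$ and $\sum_ik_i\le B$. The maximum is $\mathrm{OPT}(B)$. By monotonicity it is attained in $\mathcal X$.

***Offline Setting.*** The instance is given by rational data. As in Liu et al. (2021), polynomial time means polynomial in $B$ and the input length.

***Online Setting.*** The learner knows $m$, $B$, $c$ and $T$. An oblivious adversary fixes one instance per round, with reward functions $r_1,\dots,r_T$. Graphs, resources and weights may all change. In round $t$ the learner picks a feasible $K_t$ and observes the resources met at each step, with their weights. Its $\alpha$-regret is
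$$\mathrm{Reg}_\alpha(T)=\alpha\max_k\sum_{t=1}^Tr_t(k)-\mathbb E\sum_{t=1}^Tr_t(K_t).$$
The setting of Liu et al. (2021) is the case where the instance never changes.

## 3 Concave Coverage Model

Fix $i$ and $u$, and omit these subscripts. Define the first-visit probability, the hazard rate, and its running minimum by
$$g(b)=S(b-1)-S(b),\qquad h(b)=\frac{g(b)}{S(b-1)},\qquad \underline h(b)=\min_{1\le b'\le b}h(b').$$
Note that $\underline h(b)\le h(1)\le p$. Wherever we use hazard rates, $S$ will be positive. For real $x\ge0$, let
$$A_{i,u}(x_i)=\int_0^{x_i}\underline h_{i,u}(\lceil s\rceil)\,ds,\qquad G(x)=\sum_u\sigma_u\Bigl(1-e^{-\sum_iA_{i,u}(x_i)}\Bigr).\tag{2}$$
Each $A_{i,u}$ is concave, and $1-e^{-a}$ is concave and increasing. Hence $G$ is concave. We now show that it is close to $r$.

### 3.1 Properties of the Hazard Rate

For $0\le q<1/2$, put $C(q,0)=1$ and
$$C(q,n)=(1-q)\Bigl(\frac{1-2q}{1-q}\Bigr)^{n-1}\qquad(n\ge1).$$
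When $q=1/N$, this is the probability of missing a given node of the $N$-clique for $n$ steps. The first lemma says that, from any time onward, an undirected walk is at least as likely to keep missing its target as a clique walk with the same current hazard.

**Lemma 1 (Clique comparison).** *If the layer is undirected and $p<1/2$, then $S$ is positive. For all $b,n\ge1$ with $h(b)<1/2$,*
$$S(b-1+n)\ge S(b-1)\,C(h(b),n).$$

The online analysis needs a pointwise statement. Exact monotonicity is false, since $h(2)>h(1)$ for a node of a loopless graph. The following property suffices.

**Property 1 ($\gamma$-decreasing hazard).** For some $\gamma\in(0,1]$ and all $i,u$ and $b\ge1$, we have $S(b)>0$ and $g(b)/S(b)\le\underline h(b)/\gamma$.

We say that the layers *mix in time $\tau\ge1$* if $|P_i^\tau(v,w)-\pi_i(w)|\le p\,\pi_i(w)$ for all $i,v,w$.

**Lemma 2.** *Property 1 holds*

*(a) with $\gamma=1-3p$ for undirected layers with $p<1/3$;*

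*(b) with $\gamma=1-11p\tau$ for arbitrary layers that mix in time $\tau\le1/(12p)$.*

Let $F$ be the extension of (1) to real vectors obtained by interpolating each $S_{i,u}$ linearly between integers. Define
$$\xi(p)=\inf_{0<q\le p,\ n\ge1}\ \frac{1-e^{-qn}}{1-C(q,n)},\tag{3}$$
where $n$ ranges over integers.

**Lemma 3.** *We have $G(x)\le F(x)$ for all $x\ge0$. For integer $k$, we have $G(k)\ge\xi(p)\,r(k)$ if the layers are undirected and $p<1/2$, and $G(k)\ge\gamma\,r(k)$ under Property 1.*

**Lemma 4.** *For $0<p<1/2$,*
$$\xi(p)>1-\frac1e,\qquad \xi(p)\ge\frac{p}{\ln\frac{1-p}{1-2p}}\ge1-2p.$$
*As $p\to0$, $\xi(p)=1-\frac32p+o(p)$.*

## 4 Offline Optimization for MuLaNE

Table 1 summarizes the results, up to an arbitrarily small $\varepsilon$. In every row, the best earlier ratio is $1-1/e$.

*Table 1: Approximability of overlapping MuLaNE.*

| Layers | Start | New ratio | NP-hard above |
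|---|---|---|---|
| Undirected, $p<1/2$ | Stationary | $\xi(p)$ | $\xi(p)$ in the resource model; $\xi(p)+o(p)$ in the node model |
| Undirected, any $p$ | Stationary | $1-2m/B$ | |
| Directed, mixing in time $\tau$ | Stationary | $1-11p\tau$ | |
| Directed | Stationary | | $1-1/e$, for every $p$ |
| Undirected | Arbitrary | | $1-1/e$, for every $p$ |

### 4.1 Undirected MuLaNE

Algorithm 1 maximizes $G$ and then applies pipage rounding (Ageev and Sviridenko, 2004).

> **Algorithm 1: Hazard Relaxation**
> 1. Compute $\underline h_{i,u}(b)$ for all $i,u$ and $b\le c_i$.
> 2. Find $x\in\mathcal X$ with $G(x)\ge(1-\varepsilon)\max_{\mathcal X}G$.
> 3. While two coordinates $x_i,x_j$ are fractional, consider moving along $e_i-e_j$ or $e_j-e_i$ until one of them is an integer. Take the endpoint with larger $F$.
> 4. Return $x$.

**Theorem 1.** *For undirected layers with $p<1/2$ and any $\varepsilon>0$, Algorithm 1 runs in polynomial time and obtains reward at least $(\xi(p)-\varepsilon)\,\mathrm{OPT}(B)$.*

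**Theorem 2.** *Let $\varepsilon>0$. The following hold for undirected layers with $c_i=B$.*

*(a) For every $p\in(0,1/2)$, the resource model with peak mass at most $p$ is NP-hard to approximate within $\xi(p)+\varepsilon$.*

*(b) For every sufficiently large $N$, the node model is NP-hard to approximate within $1-(\frac32-\varepsilon)/N$, even if every layer is an unweighted $N$-clique.*

**Remark 1.** In (b) the peak mass is $1/N$. So (3) is the exact threshold in the resource model, and it is exact to first order in the node model.

When the budget is large compared with the number of layers, no condition on $p$ is needed.

**Theorem 3.** *For undirected layers, $B\ge2m$ and any $\varepsilon\in(0,1)$, a feasible allocation with reward at least*
$$(1-\varepsilon)\max\bigl\{\mathrm{OPT}(B-2m),\ (1-2m/B)\,\mathrm{OPT}(B)\bigr\}$$
*can be found in polynomial time.*

### 4.2 Directed Layers and Arbitrary Starts

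**Theorem 4.** *If the layers, directed or not, mix in time $\tau\le1/(12p)$, then Algorithm 1 has ratio $1-11p\tau-\varepsilon$.*

**Theorem 5.** *For all $p,\varepsilon>0$, the node model with peak mass at most $p$ is NP-hard to approximate within $1-1/e+\varepsilon$ in each of two cases: (a) directed layers with stationary starts; (b) undirected layers with fixed starting nodes.*

**Remark 2.** For stationary walks with small $p$, the $1-1/e$ barrier therefore needs both directed edges and slow mixing.

## 5 Online Learning for MuLaNE

### 5.1 Online Algorithm

The contribution of a walker's last step is an unbiased estimate of a discrete derivative of $r$. Two obstacles prevent us from using it directly for gradient ascent.

First, the budget must hold in every round, so the coordinates cannot be rounded independently. We use pivotal rounding (Deville and Tillé, 1998; Srinivasan, 2001). The coupling below, an instance of the stochastic covering property of Pemantle and Peres (2014), bounds the resulting bias.

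**Lemma 5.** *Given $x\ge0$ with integer sum, one can sample in $O(m)$ time an integer vector $K$ with the same sum, with $\mathbb EK=x$ and $K_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$. For every fractional $x_i$, the laws of $K$ given $K_i=\lceil x_i\rceil$ and given $K_i=\lfloor x_i\rfloor$ have a coupling $(K^+,K^-)$ with $K^-=K^+-e_i+e_J$ for a random $J\ne i$.*

Second, when $x_i$ is just above an integer, the next step is rarely observed. We handle this by slowing the update just above every integer. Let
$$\Lambda=1+\ln(2mBT),\qquad \eta=\min\Bigl\{\tfrac17,\ \Lambda\sqrt{\tfrac{B}{(B+m)T}}\Bigr\}.$$
For a scalar $x\ge0$ define
$$l(x)=\max\{1,\lceil x\rceil\},\qquad \theta(x)=x-l(x)+1,\qquad \rho(x)=\min\{1,\eta\,l(x)\},$$
$$\omega(x)=\theta(x)+\rho(x)(1-\theta(x)),\qquad \chi(x)=\int_0^x\frac{ds}{l(s)\,\omega(s)}.$$
The function $\chi$ is an increasing bijection of $[0,\infty)$. Put $\varphi_i(z)=\min\{c_i,\chi^{-1}(\max\{z,0\})\}$.

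> **Algorithm 2: Last-Step Ascent**
>
> Start with $z=0\in\mathbb R^m$. In each round:
> 1. Add a common constant to all $z_i$ so that the numbers $x_i=\varphi_i(z_i)$ sum to $B$.
> 2. Draw $K$ from $x$ by Lemma 5 and run the walkers.
> 3. Let $Y_i\in[0,1]$ be the reward that would be lost by deleting only the last step of walker $i$. If $K_i=0$, let $Y_i=1$.
> 4. Let $I_i=1/\omega(x_i)$ if $K_i=l(x_i)$, and $I_i=\rho(x_i)/\omega(x_i)$ otherwise.
> 5. Set $z_i\leftarrow z_i+\eta I_iY_i$.

A round takes linear time in $m$ and the size of the feedback, plus one monotone one-dimensional root search. The algorithm does not need to know $p$.

**Regret Analysis.** The key fact is that the expected update is an approximate supergradient of the reward.

**Lemma 6.** *Assume Property 1 and put $\mu=\gamma/(\gamma+p)$. Fix $x\in\mathcal X$, run steps 2–4, and let $v_i=\mathbb E[I_iY_i]$. Then $v_i\in[0,1]$, and for every $y\ge0$,*
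$$\mu^3\gamma\,G(y)\le\mathbb E\,r(K)+\mu^2\gamma\,\langle v,y-x\rangle+\eta(B+m).$$

**Theorem 6.** *If every round has undirected layers and peak mass at most $p$, Algorithm 2 satisfies*
$$\mathrm{Reg}_{1-8p}(T)\le9\Lambda\sqrt{B(B+m)T}.$$
*For directed layers that mix in time $\tau$, the same bound holds with $1-O(p\tau)$ in place of $1-8p$.*

**Remark 3.** An efficient learner can be simulated on a known instance. By Theorem 2(b), a loss of order $p$ in the benchmark is therefore unavoidable for efficient learners with such a regret bound, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.2 Regret Lower Bound

**Theorem 7.** *Let $m\ge2$, $B,T\ge1$, $c_i=B$ and $p_0>0$. For every learner there is a fixed undirected instance of the node model, with peak mass $p\le p_0$, on which*
$$\mathrm{Reg}_{1-8p}(T)=\Omega\Bigl(\min\bigl\{BT,\sqrt{B(B+m)T}\bigr\}\Bigr).$$

Regret never exceeds $BT$, so Theorem 6 is optimal up to a factor $O(\Lambda)$.

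## 6 Conclusions and Future Work

Stationary exploration of undirected networks is almost a concave problem. The price of overlap is $\frac32p+o(p)$ rather than $1/e$, and a near-optimal allocation can be learned at a rate independent of the network size.

Two gaps remain. In the node model we determine the threshold only to first order in $p$. Online, we do not know whether the benchmark $1-8p$ can be raised to $\xi(p)$ with the same regret.

## References

- Ageev, A. and Sviridenko, M. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- Alon, N., Gamzu, I. and Tennenholtz, M. Optimizing budget allocation among channels and influencers. *WWW*, 2012.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Barman, S., Fawzi, O. and Fermé, P. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.
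- Blakley, G. and Roy, P. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. AMS*, 1965.
- Bubeck, S., Ernst, D. and Garivier, A. Optimal discovery with probabilistic expert advice. *JMLR*, 2013.
- Deville, J.-C. and Tillé, Y. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- Dey, P., Kim, D. and Terlov, G. Collaboration of random walks on graphs. arXiv:2302.14241, 2023.
- Dudycz, S., Manurangsi, P., Marcinkowski, J. and Sornat, K. Tight approximation for proportional approval voting. *IJCAI*, 2020.
- Dughmi, S., Roughgarden, T. and Yan, Q. From convex optimization to randomized mechanisms. *STOC*, 2011.
- Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- Keilson, J. *Markov Chain Models: Rarity and Exponentiality*. Springer, 1979.
- Liu, X., Zuo, J., Chen, X., Chen, W. and Lui, J. C. S. Multi-layered network exploration via random walks: from offline optimization to online learning. *ICML*, 2021. arXiv:2106.05065.
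- Liu, X., Zuo, J., Wang, S., Joe-Wong, C., Lui, J. C. S. and Chen, W. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022. arXiv:2208.14837.
- Mulholland, H. and Smith, C. An inequality arising in genetical theory. *Amer. Math. Monthly*, 1959.
- Neu, G. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- Pemantle, R. and Peres, Y. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 2014.
- Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Soma, T., Kakimura, N., Inaba, K. and Kawarabayashi, K. Optimal budget allocation: theoretical guarantee and efficient algorithm. *ICML*, 2014.
- Srinivasan, A. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.
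- Stone, L. *Theory of Optimal Search*. Academic Press, 1975.

# Supplementary Material

Section A proves the structural lemmas. Section B analyzes the offline algorithms, Section C proves hardness, and Section D treats online learning.

## A Proofs for the Concave Coverage Model

Fix a layer and a resource. Stationarity gives
$$g(b+1)\le\Pr(X_2,\dots,X_b\notin Z,\ X_{b+1}\in Z)=g(b).\tag{4}$$

For an undirected layer and nodes $v,w\notin Z$, define $\zeta(v)=\sqrt{\pi(v)}$ and $Q(v,w)=\sqrt{\pi(v)/\pi(w)}\,P(v,w)$. The matrix $Q$ is symmetric and entrywise nonnegative. It is similar to a substochastic matrix, so its eigenvalues lie in $[-1,1]$. Moreover,
$$S(b)=\zeta^\top Q^{b-1}\zeta\qquad(b\ge1).\tag{5}$$

**Fact 1** (Mulholland and Smith, 1959; Blakley and Roy, 1965). *If $Q$ is symmetric and entrywise nonnegative, and $a$ is a nonnegative unit vector, then $a^\top Q^na\ge(a^\top Qa)^n$ for every integer $n\ge1$.*

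For odd $b$ with $S(b)>0$, apply Fact 1 to $a=Q^{(b-1)/2}\zeta/\sqrt{S(b)}$. This gives
$$S(b+n)\ge S(b)\bigl(1-h(b+1)\bigr)^n\qquad(b\text{ odd},\ n\ge0).\tag{6}$$

### A.1 Proof of Lemma 1

By (4), whenever $S(b)>0$,
$$h(b+1)\le\frac{h(b)}{1-h(b)}.\tag{7}$$
Since $h(1)<1/2$, we have $S(1)>0$ and $h(2)<1$. Then (6) with $b=1$ shows that $S$ is positive.

Put $q=h(b)$. If $b$ is odd, (6) and (7) give
$$S(b-1+n)\ge S(b)\Bigl(1-\frac q{1-q}\Bigr)^{n-1}=S(b-1)\,C(q,n).$$
If $b$ is even, (6) at $b-1$ gives $S(b-1+n)\ge S(b-1)(1-q)^n\ge S(b-1)\,C(q,n)$. ∎

### A.2 Proof of Lemma 2

**(a)** We may assume $g(b)>0$. By (4), $M(j)=1/h(j)$ is then finite for all $j\le b$. For indices in this range we claim:

1. $M(j+1)\ge M(j)-1$.
2. $M(j+1)\ge M(j)$ if $j$ is even.
3. $M(j)\ge M(j')-1$ if $j'\le j$ are both even.

The first claim is (7). The second is (6) at $j-1$ with $n=2$.

For the third, (5) gives $g(2t)=\zeta^\top Q^{2t-2}(I-Q)\zeta$. As a function of $t$, this is a nonnegative combination of the sequences $(\lambda^2)^{t-1}$, over the eigenvalues $\lambda$ of $Q$. It is therefore log-convex, so $g(2t+2s)/g(2t)$ is nondecreasing in $t$ for each $s\ge0$. Hence
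$$E(t)=\frac{S(\infty)+2\sum_{s\ge0}g(2t+2s)}{g(2t)}$$
is nondecreasing. We have $S(2t-1)=S(\infty)+\sum_{j\ge2t}g(j)$, and each odd term lies between its two even neighbors. Thus $E(t)-1\le M(2t)\le E(t)$, which proves the third claim.

For $b'<b$, round $b'$ up and $b$ down to even numbers. The three claims give $M(b)\ge M(b')-2$, which is also true for $b'=b$. Choose $b'$ with $h(b')=\underline h(b)\le p$. Then
$$\frac{S(b)}{g(b)}=M(b)-1\ge\frac1{\underline h(b)}-3\ge\frac{1-3p}{\underline h(b)}.$$

**(b)** Put $S(j)=1$ for $j\le0$. Two events separated by at least $\tau$ transitions have joint probability within a factor $1\pm p$ of the product of their probabilities.

We first show by induction that $h(b)\le4p$. Mixing gives $g(b)\le(1+p)p\,S(b-\tau)$. The induction hypothesis gives $S(b-1)\ge(1-4p\tau)S(b-\tau)\ge S(b-\tau)/2$, and the bound follows. In particular $S$ is positive, and $S(j-\tau)\le2S(j)$ for all $j$.

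Now let $b=b'+n$ with $b',n\ge1$. Dropping the avoidance conditions at times in $(n-\tau,n]$ gives
$$g(b)\le(1+p)\,S(n-\tau)\,g(b').$$
To bound $S(b-1)$ from below, drop the same conditions and subtract the probability of a visit at each dropped time. In the subtracted terms, require avoidance only on $[1,n-2\tau]$ and $[n+\tau+1,b-1]$. This gives
$$\begin{aligned}S(b-1)&\ge(1-p)S(n-\tau)S(b'-1)-\tau(1+p)^2p\,S(n-2\tau)S(b'-1-\tau)\\&\ge(1-p-5p\tau)\,S(n-\tau)S(b'-1),\end{aligned}$$
using $4(1+p)^2\le5$. Hence $h(b)\le\frac{1+p}{1-p-5p\tau}\,\underline h(b)$. Finally, $g(b)/S(b)\le h(b)/(1-4p)$, and
$$\frac{(1-4p)(1-p-5p\tau)}{1+p}\ge1-11p\tau.\qquad∎$$

### A.3 Proof of Lemma 3

At the point $l-1+\theta$, with $l\ge1$ an integer and $\theta\in[0,1]$, the interpolation of $S$ equals
$$(1-\theta h(l))\prod_{b<l}(1-h(b))\le e^{-A(l-1+\theta)}.$$
Thus $G\le F$.

For undirected layers, fix $u$ and an integer vector $k$, and write $\xi=\xi(p)\le1$. For each $i$, split $\{1,\dots,k_i\}$ into maximal intervals on which $\underline h_{i,u}$ is constant. Index the intervals of all layers by $j$.

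Suppose interval $j$ starts at $b$, has length $n_j$, and has value $q_j$. Since $b$ sets a new minimum, $q_j=h(b)\le p$. Let $s_j=1-S(b-1+n_j)/S(b-1)$. Lemma 1 and (3) give
$$\xi s_j\le\xi\bigl(1-C(q_j,n_j)\bigr)\le1-e^{-q_jn_j}.$$
Therefore
$$e^{-\sum_iA_{i,u}(k_i)}\le\prod_j(1-\xi s_j)\le1-\xi+\xi\prod_j(1-s_j)=1-\xi\bigl(1-\Pi_u(k)\bigr).$$
The second inequality holds because $t\mapsto\prod_j(1-ts_j)$ is convex on $[0,1]$. Summing over $u$ proves $G(k)\ge\xi r(k)$.

Under Property 1, $-\ln S(k_i)=\sum_{b\le k_i}\ln(1+g(b)/S(b))\le A(k_i)/\gamma$. The last claim follows from $\gamma(1-e^{-a/\gamma})\le1-e^{-a}$. ∎

### A.4 Proof of Lemma 4

Define
$$\ell(q)=\ln\frac{1-q}{1-2q}=\sum_{j\ge1}\frac{2^j-1}{j}\,q^j.$$
Consider a triangle with edge weights $q,q,1-2q$, and call the node between the two edges of weight $q$ its *apex*. The apex has stationary mass $q$ and is missed for $n$ steps with probability $C(q,n)$. A union bound and the definition of $C$ give
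$$1-C(q,n)\le qn,\qquad C(q,n)\ge e^{-\ell(q)n}.\tag{8}$$

Put $\kappa=\ell(p)/p$ and $a=qn$. Since $\ell(q)/q$ is increasing, each ratio in (3) is at least
$$\max\Bigl\{\frac{1-e^{-a}}a,\ \frac{1-e^{-a}}{1-e^{-\kappa a}}\Bigr\}.$$
This function of $a$ is continuous and tends to $1$ at $0$ and at $\infty$. Its first term exceeds $1-1/e$ for $a<1$, and its second does so for $a\ge1$. Hence $\xi(p)>1-1/e$.

The second term is at least $1/\kappa$. The series gives $\kappa\le1/(1-2p)$ and $1/\kappa=1-\frac32p+O(p^2)$. Conversely, for fixed $n$ we have $C(q,n)=1-nq+\binom{n-1}2q^2+O_n(q^3)$, so
$$\frac{1-e^{-qn}}{1-C(q,n)}=1-\Bigl(\frac32-\frac1n\Bigr)q+O_n(q^2).\tag{9}$$
Take $q=p\to0$ and then $n\to\infty$. ∎

## B Analysis of the Offline Algorithms

### B.1 Proof of Theorems 1 and 4

The hazard rates are rational and are computed by matrix–vector products. The function $G$ is concave and Lipschitz, and it can be evaluated to any precision. The ellipsoid method maximizes it to additive error $\delta$ in time polynomial in the input and $\log(1/\delta)$. A nonzero optimum is at least $2^{-\mathrm{poly}}$, so step 2 takes polynomial time.

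Along a segment in step 3, $F$ is a quadratic with leading coefficient
$$\sum_u\sigma_u\,g_{i,u}(\lceil x_i\rceil)\,g_{j,u}(\lceil x_j\rceil)\prod_{i'\ne i,j}S_{i',u}(x_{i'})\ge0.$$
So the better endpoint does not decrease $F$. After at most $m$ moves we reach a feasible integer vector $k$.

Let $x$ be the point from step 2 and let $k^*\in\mathcal X$ be optimal. Then
$$r(k)=F(k)\ge F(x)\ge G(x)\ge(1-\varepsilon)G(k^*).$$
Lemma 3 gives Theorem 1. Together with Lemma 2(b), it gives Theorem 4. ∎

### B.2 Proof of Theorem 3

Fix $i,u$ and let $H(b)=-\ln S(b)\in[0,\infty]$. For odd $b$, (5) and the Cauchy–Schwarz inequality give
$$S(b+2)^2\le S(b)S(b+4),\qquad S(b+1)^2\le S(b)S(b+2).\tag{10}$$
For even $j\ge0$, set
$$\hat H(j)=\min\{H(j+1),\ H(c_i),\ \ln(2/\varepsilon)\},$$
and interpolate linearly between even integers. This function is nonnegative and nondecreasing. It is concave by the first inequality in (10). If $S$ vanishes at some odd index, then $Q\zeta=0$ and $\hat H$ is constant from $2$ onward, so concavity still holds.

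The function has two further properties.

- For integers $0\le b\le c_i$, we have $\hat H(b)\ge\hat H(2\lfloor b/2\rfloor)\ge\min\{H(b),\ln(2/\varepsilon)\}$.
- For real $x\ge0$, we have $\hat H(x)\le H(\min\{c_i,\lceil x\rceil+1\})$. Indeed, $\hat H(j)\le H(j+1)$ holds by definition for even $j$, and by the second inequality in (10) for odd $j$.

The function $\hat r(x)=\sum_u\sigma_u(1-\exp(-\sum_i\hat H_{i,u}(x_i)))$ is concave and nonnegative. By the first property, $\hat r(k)\ge(1-\varepsilon/2)\,r(k)$ for integer $k\le c$. By concavity, $\hat r(sk)\ge s\,\hat r(k)$ for $s\in[0,1]$. So the maximum of $\hat r$ over $\{x\ge0:\sum_ix_i\le B-2m\}$ is at least $1-\varepsilon/2$ times the maximum in the theorem.

As in Section B.1, find a point $x$ within a factor $1-\varepsilon/2$ of this maximum. Output $k_i=\min\{c_i,\lceil x_i\rceil+1\}$. Then $\sum_ik_i\le B$, and the second property gives $r(k)\ge\hat r(x)$. ∎

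## C Proofs of Hardness

### C.1 Proof of Theorem 2

A *projection game* is a bipartite graph with label sets $\Sigma_L,\Sigma_R$ and a map $f_{vw}:\Sigma_L\to\Sigma_R$ on each edge. A labeling satisfies an edge if its map sends the left label to the right label.

**Fact 2** (Raz, 1998, applied to the 3SAT-5 game of Feige, 1998). *For every $\delta>0$ there is a constant $D$ with the following property. For bi-regular projection games whose degrees and label sets have size at most $D$, it is NP-hard to distinguish satisfiable games from games in which every labeling satisfies at most a $\delta$ fraction of the edges.*

Given a set system and $q$, let $\mathrm{val}(k)$ be the average over elements $u$ of $1-\prod_{i\ni u}C(q,k_i)$, where $i$ ranges over the sets. An allocation is a nonnegative integer vector with sum at most $B$.

**Lemma 7.** *Fix $q_0\in(0,1/2)$, $n\ge1$ and $\varepsilon>0$. There is a constant $d$ such that, for every $q\in(0,q_0]$ and for set systems with sets of size at most $d$, it is NP-hard to distinguish*
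$$\max_k\mathrm{val}(k)\ge1-C(q,n)\qquad\text{from}\qquad\max_k\mathrm{val}(k)\le1-e^{-qn}+\varepsilon q^2.$$

*Proof.* Choose $c>0$ with $\ell(q)\le q+cq^2$ on $(0,q_0]$, and put $M=2n+8c$. Choose an integer $t\ge2$ and then $\delta>0$ so that
$$c\,(n/t+t^4M^3\delta)\le\varepsilon.$$
None of these constants depends on $q$. Take a game from Fact 2, with $N_L$ left vertices.

**Construction.** A *block* is a tuple $e=(w;v_1,\dots,v_t)$, where $w$ is a right vertex and the $v_j$ are neighbors of $w$, with repetition allowed. The elements are the pairs $(e,z)$ with $z\in[t]^{\Sigma_R}$.

There is one set for each triple $(j,v,a)$, where $j\in[t]$, $v$ is a left vertex and $a\in\Sigma_L$. It contains $(e,z)$ exactly when $v_j=v$ and $z(f_{vw}(a))=j$. Sets have size at most $d=D^tt^D$. The budget is $B=ntN_L$.

**Completeness.** Given a satisfying labeling, allocate $n$ steps to $(j,v,a)$ whenever $a$ is the label of $v$. Each element $(e,z)$ lies in exactly one chosen set, whose index $j$ is the value of $z$ at the label of $w$. The value is $1-C(q,n)$.

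**Soundness.** Fix an allocation $k$. For a block $e$, an index $j\in[t]$ and a label $b\in\Sigma_R$, put
$$n_{jb}=\sum_{a:f_{v_jw}(a)=b}k_{j,v_j,a},\qquad s_{jb}=1-\prod_{a:f_{v_jw}(a)=b}C(q,k_{j,v_j,a}),\qquad y_e=\frac1t\sum_{j,b}n_{jb}.$$
By bi-regularity, the average of $y_e$ over blocks is at most $n$. By (8), $s_{jb}\le qn_{jb}$ and $-\ln(1-s_{jb})\le\ell(q)n_{jb}$. The miss probability of the block, averaged over $z$, is
$$U_e=\prod_b\Bigl(1-\frac1t\sum_js_{jb}\Bigr)\ge e^{-\ell(q)y_e},\tag{11}$$
by the inequality of arithmetic and geometric means.

Say that $e$ *agrees* if $n_{jb}>0$ and $n_{j'b}>0$ for some $b$ and some $j\ne j'$. Let $L(y)=e^{-qn}(1-q(y-n))$. This is a tangent line of $e^{-qy}$, so $L(y)\le e^{-qy}$. There are three cases.

*Case 1: $e$ does not agree.* Each factor in (11) then has at most one nonzero $s_{jb}$. Comparing power series gives
$$-t\ln(1-s/t)\le(1-1/t)\,s-\tfrac1t\ln(1-s).$$
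Hence $U_e\ge e^{-(q+cq^2/t)y_e}\ge L(y_e)-cq^2y_e/t$.

*Case 2: $y_e>M$.* Put $a=q(y_e-n)$. Since $(y_e-n)^2\ge y_e^2/4\ge2cy_e$, we have $\ell(q)y_e\le qn+a+a^2/2$. Since $e^{-a-a^2/2}\ge1-a$ for $a\ge0$, (11) gives $U_e\ge L(y_e)$.

*Case 3: $e$ agrees and $y_e\le M$.* Here (11) gives $U_e\ge L(y_e)-cq^2M$.

It remains to bound the fraction of blocks in Case 3. Independently for each $j$ and $v$, draw a label $a_j(v)$ with probability proportional to $k_{j,v,a}$, or arbitrarily if all these budgets vanish. In a Case 3 block, each $(j,v_j)$ has total budget at most $tM$. So with probability at least $(tM)^{-2}$, two of the labels $a_j(v_j)$ have the same projection.

On the other hand, fix the labelings and a pair $j\ne j'$. Label each $w$ by projecting $a_{j'}$ from a random neighbor. In a random block, $(v_j,w)$ is a uniform edge, and $v_{j'}$ is independent of $v_j$ given $w$. By the soundness of the game, the two projections coincide on at most a $\delta$ fraction of blocks. Summing over pairs, Case 3 contains at most a $t^4M^2\delta$ fraction of blocks.

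Averaging the three cases, the mean of $U_e$ is at least
$$e^{-qn}-cq^2(n/t+t^4M^3\delta)\ge e^{-qn}-\varepsilon q^2.\qquad∎$$

Since $1-C(q,n)\ge q$, the ratio between the two values in Lemma 7 is at most
$$\frac{1-e^{-qn}}{1-C(q,n)}+\varepsilon q.\tag{12}$$

For part (a), choose a rational $q\le p$ and an $n$ that nearly attain (3). Make the elements resources of equal weight. Represent each set by the triangle of Section A.4, with all its elements held by the apex. The peak mass is $q$, and $r$ is proportional to $\mathrm{val}$. Now apply (12).

For part (b), take $q_0=1/3$ and $n\ge1/\varepsilon$. This fixes $d$. For any $N\ge\max\{3,d\}$, put $q=1/N$ and make the elements nodes of weight one. Represent each set by a clique on its elements, padded to $N$ nodes with new nodes of weight zero. Again $r$ is proportional to $\mathrm{val}$. By (9), the ratio (12) is at most $1-(\frac32-3\varepsilon)/N$ for large $N$.

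Rescaling $\varepsilon$ proves both parts. ∎

### C.2 Proof of Theorem 5

It is NP-hard to approximate within $1-1/e+\varepsilon$ the largest number $V^*$ of elements covered by $s$ sets of a given family (Feige, 1998). Give the elements weight one. Pad all sets to a common size $d\ge\max\{2,1/p\}$ with new elements of weight zero.

**(a)** Make each set a directed cycle, and take $B=sd$ and $c_i=d$. The peak mass is $1/d$. Walker $i$ visits each node of its cycle with probability $k_i/d$. So $r(k)$ is the multilinear extension of the coverage function at $k/d$. Pipage rounding shows that $r(k)\le V^*$, and giving $d$ steps to each optimal set attains $V^*$.

**(b)** Let $L=sd$ and $c_i=B=s(L+d)$. Each layer is a path of $L$ new zero-weight nodes followed by the elements of one set, and the walker starts at the first node. The $j$-th edge has weight $W^j$. Attach the last node by one edge to a new $N$-clique of zero-weight nodes. Give that edge and the clique edges weight $W^{L+d}$. The peak mass is at most $1/(N-1)$, which is at most $p$ for large $N$.

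A walker needs more than $L$ steps to collect anything. Since $B=(s+1)L$, at most $s$ walkers can do so, and $\mathrm{OPT}(B)\le V^*$. With $L+d$ steps, a walker covers its whole set with probability at least $1-(L+d)/W$. Taking $W$ large makes $\mathrm{OPT}(B)/V^*$ as close to one as desired. ∎

## D Analysis of Online Learning

### D.1 Proof of Lemma 5

Subtract integer parts and set aside integer coordinates. We induct on the number of remaining coordinates, which cannot be one. The statement is invariant under $(x,K)\mapsto(1-x,1-K)$, so we may assume $s=x_1+x_2\le1$.

Merge coordinates 1 and 2 into one coordinate of value $s$, and round recursively. If the merged coordinate receives a unit, give it to coordinate 1 with probability $x_1/s$, and otherwise to coordinate 2. The sum and the marginals are correct. Each merge takes constant time if complementation is recorded by a flag.

For $i\notin\{1,2\}$, use the inductive coupling with the same final coin on both sides. Now let $i=1$; the case $i=2$ is symmetric. Given $K_1=1$, the merged vector has its law conditioned on the merged coordinate being one. Given $K_1=0$, the law of $K$ is a mixture of two cases.

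- The merged coordinate is one and $K_2=1$. Couple with $J=2$.
- The merged coordinate is zero. Use the inductive coupling for the merged coordinate. ∎

### D.2 Proof of Lemma 6

By Property 1, every $S_{i,u}$ satisfies $S(b)/S(b-1)=1/(1+g(b)/S(b))\ge\mu$. In the coupling of Lemma 5, both $\Pi_u(K^+)$ and $\Pi_u(K^-)$ therefore lie between $\mu\,\Pi_u(K^+-e_i)$ and $\Pi_u(K^+-e_i)$. Writing $\bar\Pi_u=\mathbb E\,\Pi_u(K)$, we get
$$\mu\bar\Pi_u\le\mathbb E[\Pi_u(K)\mid K_i]\le\bar\Pi_u/\mu.\tag{13}$$
This is trivial when $K_i$ is deterministic. Define
$$\Delta_i(s)=\sum_u\sigma_u\bar\Pi_uA_{i,u}(s),\qquad\Delta(y)=\sum_i\Delta_i(y_i),\qquad R=\mathbb E\,r(K).$$

**Step 1: separating the layers.** Let $H=-\ln\Pi_u(K)\ge\sum_iA_{i,u}(K_i)$. The tangent inequality $1-e^{-a}\le1-e^{-H}+e^{-H}(a-H)$ gives
$$G(y)\le r(K)+\sum_u\sigma_u\Pi_u(K)\sum_i\bigl(A_{i,u}(y_i)-A_{i,u}(K_i)\bigr).$$
Since $A_{i,u}$ is linear between integers, $\mathbb E A_{i,u}(K_i)=A_{i,u}(x_i)$. Taking expectations and using (13),
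$$G(y)\le R+\Delta(y)-\mu\Delta(x).\tag{14}$$
Setting $y=0$ gives $\Delta(x)\le R/\mu$.

**Step 2: the mean of the feedback.** Fix $i$, and evaluate $l,\theta,\rho,\omega$ at $x_i$. Let $\delta_b=\sum_u\sigma_u\bar\Pi_u\underline h_{i,u}(b)$ be the slope of $\Delta_i$ on $[b-1,b]$, and set $\delta_0=1$. This sequence is nonincreasing, because $\underline h_{i,u}$ is nonincreasing and $\delta_1\le\sum_u\sigma_u\pi_i(Z_{i,u})\le1$.

If $K_i=b\ge1$, then
$$\mathbb E[Y_i\mid K]=r(K)-r(K-e_i)=\sum_u\sigma_u\Pi_u(K)\frac{g_{i,u}(b)}{S_{i,u}(b)}.$$
The last fraction lies between $\underline h_{i,u}(b)$ and $\underline h_{i,u}(b)/\gamma$. By (13),
$$\mu\delta_b\le\mathbb E[Y_i\mid K_i=b]\le\frac{\delta_b}{\mu\gamma}.$$
This also holds for $b=0$.

Now $K_i=l$ with probability $\theta$, and $K_i=l-1$ otherwise. Multiplication by $I_i$ changes these weights to $\beta=\theta/\omega$ and $1-\beta=\rho(1-\theta)/\omega$. In particular $\mathbb EI_i=1$, so $v_i\in[0,1]$. With $\bar\delta=\beta\delta_l+(1-\beta)\delta_{l-1}$ and $\kappa=1/(\mu^2\gamma)\ge1$, we obtain
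$$\bar\delta\le v_i/\mu\le\kappa\bar\delta.\tag{15}$$

**Step 3: linearizing.** The number $\bar\delta$ is a supergradient of $\Delta_i$ at $l-1$. Also $\theta(\bar\delta-\delta_l)\le\theta(1-\beta)\le\rho$. Hence, for $y_i\ge0$,
$$\Delta_i(y_i)\le\bigl[\Delta_i(x_i)+\rho-\bar\delta x_i\bigr]+\bar\delta y_i.$$
Setting $y_i=0$ shows that the bracket is nonnegative. Multiply the bracket by $\kappa$ and use (15):
$$\Delta_i(y_i)\le\kappa\bigl(\Delta_i(x_i)+\rho\bigr)+\frac{v_i}\mu(y_i-x_i).$$

Sum over $i$, using $\sum_i\rho(x_i)\le\eta\sum_il(x_i)\le\eta(B+m)$. Substituting into (14) and using $\Delta(x)\le R/\mu$ gives
$$G(y)\le\frac\kappa\mu R+\frac1\mu\langle v,y-x\rangle+\kappa\eta(B+m).$$
Multiply by $\mu/\kappa=\mu^3\gamma$. ∎

### D.3 Proof of Theorem 6

Let $x_t$ be the fractional allocation in round $t$, and let $v_t$ be the mean of $(I_iY_i)_i$ given the past.

**Lemma 8.** *For every $k\in\mathcal X$,*
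$$\mathbb E\sum_t\langle v_t,k-x_t\rangle\le\frac{B\chi(B)}\eta+7\eta(B+m)T.$$

*Proof.* We first bound the effect of one update. With $l,\omega$ evaluated at $x_i=\varphi_i(z_i)$, we claim that
$$\varphi_i(z_i+\eta/\omega)\le x_i+7\eta l.\tag{16}$$
This is clear if $x_i=c_i$. Otherwise $z_i\le\chi(x_i)$, and it suffices to show that $\chi(x_i+7\eta l)-\chi(x_i)\ge\eta/\omega$.

Let $0\le s\le7\eta l\le l$. Then $l(x_i+s)\le2l$ and $\omega(x_i+s)\le\min\{1,\omega+s\}$. The second bound holds within the current unit interval because the slope of $\omega(\cdot)$ there is at most one. It holds beyond that interval because then $\omega+s\ge\theta(x_i)+s\ge1$.

If $\eta l\ge1$, then $\omega=1$, and the increase of $\chi$ is at least $7\eta/2$. Otherwise $a=\eta l/\omega\le1$. The increase is then at least
$$\frac{\ln(1+7a)}{2l}\ge\frac{a\ln8}{2l}\ge\frac\eta\omega.$$
This proves (16).

Now consider the convex potential
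$$\Phi(z)=\sum_i\Bigl(\int_0^{z_i}\varphi_i(s)\,ds-k_iz_i\Bigr).$$
Initially $\Phi=0$. Its $i$-th term is minimized at $z_i=\chi(k_i)$, so always $\Phi\ge-B\chi(B)$.

The derivative of $\Phi$ in the all-ones direction is $\sum_i\varphi_i(z_i)-B$. So step 1 minimizes $\Phi$ in that direction and cannot increase it. By convexity, (16) and $0\le I_iY_i\le1/\omega(x_i)$, step 5 increases $\Phi$ by at most
$$\eta\sum_iI_iY_i\bigl(x_i+7\eta\,l(x_i)-k_i\bigr).$$
The conditional mean of this quantity is at most $\eta\langle v_t,x_t-k\rangle+7\eta^2(B+m)$. Sum over rounds and rearrange. ∎

If $\eta=1/7$, then $BT\le7\Lambda\sqrt{B(B+m)T}$ and the theorem is trivial. So assume $\eta=\Lambda\sqrt{B/((B+m)T)}$, which gives $1/\eta\le2mBT$.

The integral of $1/\omega$ between consecutive integers is $\ln(1/\rho)/(1-\rho)$, read as $1$ when $\rho=1$. This is at most $1+\ln(1/\rho)\le1+\ln(1/\eta)$. Hence
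$$\chi(B)\le(1+\ln B)(1+\ln(1/\eta))\le\Lambda^2.$$

Apply Lemma 6 in each round, with $y$ equal to the best fixed allocation $k^*\in\mathcal X$, and then apply Lemma 8. Since $\mu^2\gamma\le1$,
$$\mu^3\gamma\sum_tG_t(k^*)-\mathbb E\sum_tr_t(K_t)\le\frac{B\Lambda^2}\eta+8\eta(B+m)T=9\Lambda\sqrt{B(B+m)T}.$$

For undirected layers we may assume $p<1/8$. Lemma 2(a) gives $\gamma=1-3p$ and $\mu=1-p/(1-2p)$, so
$$\mu^3\gamma\ge(1-3p)\Bigl(1-\frac{3p}{1-2p}\Bigr)\ge1-6p.$$
Lemmas 3 and 4 give $G_t(k^*)\ge(1-2p)\,r_t(k^*)$, and $(1-6p)(1-2p)\ge1-8p$.

For directed layers we may assume $p\tau\le1/12$. Lemmas 2(b) and 3 then give the ratio $\mu^3\gamma^2=1-O(p\tau)$. ∎

### D.4 Proof of Theorem 7

We use two random families of instances with disjoint layers and peak mass at most $1/N$. Let $N\to\infty$ with $m,B,T$ fixed. Then $\mathrm{Reg}_{1-8p}\ge\mathrm{Reg}_1-8BT/N$, so it suffices to bound the average of $\mathrm{Reg}_1$ over each family.

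**First family.** Layer $i$ is an $N$-clique with independent $\mathrm{Bernoulli}(a_i)$ node weights. With probability $1-o(1)$, no node is visited twice during the $T$ rounds. Each step in layer $i$ then returns a fresh Bernoulli reward, and node identities carry no information. Also $\mathbb E\,\mathrm{OPT}(B)\ge B\max_ia_i-o(1)$.

Up to $o(1)$, the learner is thus an $m$-armed bandit algorithm with $BT$ pulls. Every algorithm for $m\ge2$ Bernoulli arms and $n$ pulls has regret $\Omega(\min\{n,\sqrt{mn}\})$ for some means (Auer et al., 2002, proof of Theorem 5.1). This gives $\Omega(\min\{BT,\sqrt{mBT}\})$.

**Second family.** Each layer is a disjoint union of $N$ cliques of size $N$. All nodes of a clique in layer $i$ share one $\mathrm{Bernoulli}(a_i)$ weight, independently across cliques. Put $\Delta=1/(8\sqrt T)$, and take $a_1=\frac12\pm\Delta$, $a_2=\frac12$, and $a_i=0$ for $i>2$.

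With probability $1-o(1)$, no node is visited twice and no clique is entered in two different rounds. Up to $o(1)$, an allocation $k$ then earns $\sum_ia_ik_i$ in expectation, and each round reveals at most one sample of $\mathrm{Bernoulli}(a_1)$.

In this limiting experiment, the Kullback–Leibler divergence between the two signs is at most $18T\Delta^2<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The regret of round $t$ is at least $\Delta(B-K_{t,1})$ under the plus sign and at least $\Delta K_{t,1}$ under the minus sign. The two expectations sum to at least $\Delta B/2$. So one sign has regret at least $B\sqrt T/32-o(1)$.

Finally,
$$\min\bigl\{BT,\sqrt{B(B+m)T}\bigr\}\le B\sqrt T+\min\bigl\{BT,\sqrt{mBT}\bigr\}.$$
For large $N$, one of the two families therefore contains the required instance. ∎
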